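# A Counting Proof of the Limit Theorem for Augmented Match Weighted Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented match weighted (AMW) estimator of Xu, Zhang and Yang combines outcome regression with weights from propensity score matching. Their main theorem states that it is asymptotically normal when either working model is correct, and efficient when both are. We give a short, elementary proof. A single count of the units near a given score bounds both the matching weights and the matching bias, and Chebyshev's inequality identifies the limit of the weights. The ordinary central limit theorem then applies. The score may have any density, and second moments suffice.

When the outcome model is correct, we recover the original statement whenever the number of matches satisfies $K\to\infty$ and $K/n\to0$. When only the propensity score model is correct, we show that the original variance formula is false and that $K$ must be restricted further, and we prove the corrected statement.

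## 1. Introduction

Observational studies commonly remove confounding by matching or by weighting. Both can be based on the propensity score (Rosenbaum and Rubin 1983). Matching avoids dividing by small probabilities. Augmented inverse probability weighting (Robins, Rotnitzky and Zhao 1994) is doubly robust and can attain the efficiency bound of Hahn (1998). Xu, Zhang and Yang (2023), henceforth XZY, combine the two by placing matching weights in the augmented formula.

The large sample theory of matching is delicate because each weight depends on the whole sample. Abadie and Imbens (2006, 2016) treated a fixed number $K$ of matches, using order statistics and a martingale central limit theorem in the propensity score case. He and Han (2024) extended that analysis to diverging $K=O(n^v)$, $v<1/2$, for a correct score with a continuous density on an interval. Galvao, Hounyo and Lu (2026) build on their estimates to study quantile effects.

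For matching on covariates, Lin, Ding and Han (2023) showed that the weights converge to inverse propensity scores. Their proof computes moments of catchment areas. Their global result assumes $K\log n/n\to0$ and densities bounded above and below. Viel, Truquet and Yamane (2025) refined the accompanying bias analysis.

XZY argue through nearest neighbor density expansions (Mack and Rosenblatt 1979), linearization of a ratio, and a U-statistic projection. Their stated remainder, $O(K^2/n^2)+O(1/K)$, is negligible for $n^{1/2}\ll K\ll n^{3/4}$.

The proof given here uses none of this machinery and quotes no result about nearest neighbors. It rests on two observations. First, given the scores, the treatment labels are independent coin tosses with probabilities bounded away from zero and one. A bound on runs of these tosses replaces both the catchment moment calculations and the analysis of matching distances. Second, with that bound available, one only needs the limit in probability of a single weight, which is a binomial law of large numbers.

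Our target is Theorem 1 of XZY. With a correct outcome model we prove it as printed, under weaker assumptions. With only a correct propensity score model it needs two corrections, and we give counterexamples for both.

Section 2 fixes notation, Section 3 states the two lemmas, and Section 4 states the theorems. Section 5 is a discussion. The proof of the main theorem is contained in Sections S1–S3 of the supplementary materials. The remaining sections there prove complements.

## 2. A review of methodologies

### 2.1 Basic setup

Let $\{X_i,A_i,Y_i(0),Y_i(1)\}$, $i\le n$, be i.i.d. copies of covariates, a binary treatment and two integrable potential outcomes. We observe $Y=Y(A)$. Write $I_a=1\{A=a\}$, $e(X)=\mathbb P(A=1\mid X)$, $u_a(X)=\mathbb E\{Y(a)\mid X\}$ and $\sigma_a^2(X)=\mathbb V\{Y(a)\mid X\}$. The estimands are $\tau=\mathbb E\{Y(1)-Y(0)\}$ and $\tau^t=\mathbb E\{Y(1)-Y(0)\mid A=1\}$. Sample averages are denoted by $\mathbb P_n$.

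**Assumption 1.** $\{Y(0),Y(1)\}\perp A\mid X$, and $c\le e(X)\le1-c$ almost surely for some $c>0$.

The working models $e(x;\alpha)\in[0,1]$ and $u_a(x;\beta_a)$ are evaluated at a fixed $\theta^*=(\alpha^*,\beta_0^*,\beta_1^*)$. Put
$$S=e(X;\alpha^*),\qquad g_a(X)=u_a(X;\beta_a^*),\qquad R(a)=Y(a)-g_a(X),$$
$$\pi_a(s)=\mathbb P(A=a\mid S=s),\qquad m_a(s)=\mathbb E\{R(a)\mid S=s,A=a\}.$$
The propensity score model is *correct* if $S=e(X)$. The outcome model is *correct* if $g_a=u_a$ for both $a$, in which case $m_a=0$. Whether or not either is correct, $\pi_1(S)=\mathbb E\{e(X)\mid S\}$, so $\pi_0,\pi_1\ge c$.

### 2.2 K-nearest neighbor matching and the AMW estimators

Let $\mathcal J(i)$ be the $K$ units of the opposite group whose scores are nearest to $S_i$, or that whole group if it has fewer than $K$ units. Here $K=K_n$ is deterministic. The score will have a density, so ties have probability zero. Let $M_j=\#\{i:j\in\mathcal J(i)\}$ and $W_j=1+M_j/K$. The AMW estimators are
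$$\hat\tau=\hat\mu_1-\hat\mu_0,\qquad \hat\tau^t=\frac{\mathbb P_nY-\hat\mu_0}{\mathbb P_nA},\qquad\text{where }\ \hat\mu_a=\mathbb P_n\{g_a(X)+I_aWR(a)\}.$$
In $\hat\tau^t$ the control residuals receive weight $M_j/K$. This follows the text and proof of XZY, although their displayed definition has $1+M_j/K$.

## 3. Proposed argument

Fix an arm $a$. Call its units *donors* and the other units *recipients*. For $t\in\mathbb R$, let $L(t)$ and $U(t)$ be the $K$th donor scores strictly to the left and to the right of $t$. If there are too few donors on a side, use $-\infty$ or $+\infty$. The central quantity is
$$N(t)=\#\{\text{recipients } i: L(t)<S_i<U(t)\}.$$
Both lemmas suppose only that Assumption 1 holds and that $S$ has a Lebesgue density $f$.

**Lemma 1.**

1. If recipient $i$ is matched to donor $j$, and $t$ lies in the closed interval between $S_i$ and $S_j$, then $i$ is counted in $N(t)$.
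2. $\|N(t)\|_4\le CK$ for all $t$, $n$ and $K$, where $C$ depends only on $c$.

Part 1 is the one-dimensional form of the cone argument of Stone (1977). Evaluating $N$ at a donor's score bounds that donor's weight. Integrating $N$ over $t$ bounds the total matching distance.

**Lemma 2.** The functions
$$\delta_n(s)=\mathbb E\big[\{W_1-1/\pi_a(s)\}^2\mid S_1=s,A_1=a\big]$$
are bounded uniformly in $n$ and $s$. If $K\to\infty$ and $K/n\to0$, then $\delta_n(S)\to0$ almost surely.

The limit $1/\pi_a$, and its use in proving efficiency, are due to Lin, Ding and Han (2023). Our proof combines Lemma 1 with two old devices: the midpoint description of a catchment interval (Abadie and Imbens 2002), and the consistency argument for nearest neighbor density estimates (Loftsgaarden and Quesenberry 1965).

## 4. Main theory

### 4.1 Asymptotic distribution based on fixed $\theta$

**Assumption 2.** $S$ has a Lebesgue density $f$. The variables $R(0)$, $R(1)$ and $g_1(X)-g_0(X)$ have finite second moments. The functions $m_0$ and $m_1$ have Lipschitz versions on $[0,1]$.

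This is weaker than the corresponding assumption of XZY. They require bounded residuals, and a bounded, continuously differentiable density and residual mean. Their variance formula presupposes the second moment of $g_1-g_0$. Our Lipschitz condition is automatic under a correct outcome model. Under a correct propensity score model it follows from their differentiability condition, since $S\in[c,1-c]$.

Define
$$\phi_a=g_a(X)+m_a(S)+\frac{I_a\{R(a)-m_a(S)\}}{\pi_a(S)}.$$

**Theorem 1.** Let Assumptions 1–2 hold and $K\to\infty$. Suppose that either

- (a) the outcome model is correct and $K=o(n)$, or
- (b) the propensity score model is correct and $K=o(n^{1/2})$.

Then $\mathbb E\phi_a=\mathbb EY(a)$ and
$$\hat\mu_a=\mathbb P_n\phi_a+o_p(n^{-1/2}).\tag{1}$$
Consequently $n^{1/2}(\hat\tau-\tau)\to N(0,\Sigma)$ in distribution, with $\Sigma=\mathbb V(\phi_1-\phi_0)$. In case (a),
$$\Sigma=\mathbb V\{g_1(X)-g_0(X)\}+\sum_{a=0}^1\mathbb E\left[\frac{\mathbb V\{I_aR(a)\mid X\}}{\pi_a(S)^2}\right].\tag{2}$$
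In case (b), with $d_a=u_a(X)-g_a(X)-m_a(S)$,
$$\Sigma=\Sigma_{\rm eff}+\mathbb E\left[S(1-S)\Big(\frac{d_1}{S}+\frac{d_0}{1-S}\Big)^2\right],\tag{3}$$
where
$$\Sigma_{\rm eff}=\mathbb E\left[\frac{\sigma_1^2(X)}{e(X)}+\frac{\sigma_0^2(X)}{1-e(X)}+\{u_1(X)-u_0(X)-\tau\}^2\right]$$
is the semiparametric efficiency bound. If both models are correct, $\Sigma=\Sigma_{\rm eff}$.

XZY state (2) in both cases. Their derivation sets $m_a=0$, which a correct propensity score model does not guarantee. The following example shows that (2) can fail in case (b).

**Example.** Let $S=e(X)=X$ have a smooth density on $[1/4,3/4]$. Let $Y(0)=Y(1)$ be a fair random sign independent of $(X,A)$. Take $g_0=0$ and $g_1=\gamma$, a constant. Whenever there are at least $K$ treated units, their weights sum to $n$, so $\hat\tau$ does not depend on $\gamma$. But the right side of (2) equals
$$\mathbb E\{1/X+1/(1-X)\}+\gamma^2\,\mathbb E\{(1-X)/X\},$$
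which does.

Expansion (1) also covers the effect on the treated.

**Theorem 2.** Under the conditions of Theorem 1, with $p=\mathbb EA$,
$$n^{1/2}(\hat\tau^t-\tau^t)\to N\{0,\ p^{-2}\,\mathbb V(Y-\phi_0-\tau^tA)\}.$$

This variance replaces the one in Theorem 2 of XZY, in which the treated residual is counted twice.

### 4.2 The number of matches

The theorem of XZY specifies no rate for $K$, although their Section 3.2 warns of bias when $K>n^{1/2}$. The next result shows that the exponent $1/2$ in case (b) cannot be raised under their assumptions. It also shows that a density bounded away from zero restores the whole range in which their stated remainder is negligible.

**Proposition 1.**

1. Let $K/n\to0$ and $\limsup K/n^{1/2}=\infty$. There is a model satisfying Assumptions 1–2, with a correct propensity score, bounded residuals and continuously differentiable $f$, $g_a$ and $m_a$, in which $n^{1/2}(\hat\tau-\tau)$ is not tight.
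2. Suppose that the support of $S$ is an interval on which $f$ is Lipschitz and bounded away from zero. Then $K=o(n^{3/4})$ suffices in case (b) of Theorems 1–2.

For comparison, Viel, Truquet and Yamane (2025) allow $K=o(n^{2/3})$ for a scalar covariate and twice continuously differentiable regression functions.

### 4.3 Asymptotic distribution based on estimated $\theta$

For estimated parameters, XZY appeal to the method of Andreou and Werker (2012) and Abadie and Imbens (2016), which rounds the estimator to a grid. In that setting our argument extends directly, without Le Cam's third lemma.

Write $f_b=\pi_bf$. A superscript $\alpha$ marks quantities formed from $S^\alpha=e(X;\alpha)$, with $\beta^*$ held fixed.

**Assumption 3.** The residuals $R(a)$ are bounded. Near $\theta^*$, the working models are continuously differentiable in their parameters with uniformly bounded gradients, $S^\alpha$ has a density, and the $m_a^\alpha$ share a Lipschitz constant. Almost surely, $f_b^\alpha(s)$ and $m_a^\alpha(s)$ are jointly continuous in $(\alpha,s)$ at $(\alpha^*,S)$.

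**Theorem 3.** Add Assumption 3 to the conditions of Theorem 1. Suppose that $\hat\theta-\theta^*=O_p(n^{-1/2})$, and that the coordinates of $\hat\alpha$ are integer multiples of $\eta n^{-1/2}$ for a fixed $\eta>0$. Then the estimator computed at $\hat\theta$ satisfies
$$\hat\mu_a(\hat\theta)=\mathbb P_n\phi_a+\Gamma_a^\top(\hat\alpha-\alpha^*)+\Lambda_a^\top(\hat\beta_a-\beta_a^*)+o_p(n^{-1/2}),$$
where, with dots denoting parameter gradients at $\theta^*$,
$$\Gamma_a=(1-2a)\,\mathbb E\left[\frac{R(a)-m_a(S)}{\pi_a(S)}\,\dot e(X)\right],\qquad \Lambda_a=\mathbb E\left[\Big\{1-\frac{I_a}{\pi_a(S)}\Big\}\dot u_a(X)\right].$$

A correct outcome model gives $\Gamma_a=0$, and a correct propensity score model gives $\Lambda_a=0$. When both are correct, estimation leaves the limits in Theorems 1–2 unchanged.

More generally, suppose that $\hat\theta$ is a rounded version of an asymptotically linear estimator with influence function $(\ell_\alpha,\ell_0,\ell_1)$. Rounding changes the linear terms by $O(\eta n^{-1/2})$. Letting $n\to\infty$ and then $\eta\to0$ therefore gives a centered normal limit for $n^{1/2}\{\hat\tau(\hat\theta)-\tau\}$, with variance
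$$\mathbb V\{\phi_1-\phi_0+(\Gamma_1-\Gamma_0)^\top\ell_\alpha+\Lambda_1^\top\ell_1-\Lambda_0^\top\ell_0\}.$$

## 5. Discussion

The proof is short because it separates two tasks. All uniform bounds come from overlap and the order of the scores. The density is used only to identify a limit at one point at a time, so it needs no smoothness, no lower bound and no boundary analysis.

We do not treat cross-validated $K$, the bootstrap, or an unrounded estimate of $\alpha$. None of these enters Theorem 1 of XZY. In case (b), we also leave open the borderline $K\asymp n^{1/2}$ for densities not covered by Proposition 1(2).

## References

Abadie, A., and Imbens, G. W. (2002). Simple and bias-corrected matching estimators for average treatment effects. NBER Technical Working Paper 283.

Abadie, A., and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

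Abadie, A., and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica* 84, 781–807.

Andreou, E., and Werker, B. J. M. (2012). An alternative asymptotic analysis of residual-based statistics. *Review of Economics and Statistics* 94, 88–99.

Galvao, A. F., Hounyo, U., and Lu, L. (2026). Quantile treatment effects by propensity score matching. arXiv:2612.14032.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

He, Y., and Han, F. (2024). On propensity score matching with a diverging number of matches. *Biometrika* 111. arXiv:2310.14142.

Lin, Z., Ding, P., and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* 91, 2187–2217.

Loftsgaarden, D. O., and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. *Annals of Mathematical Statistics* 36, 1049–1051.

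Mack, Y. P., and Rosenblatt, M. (1979). Multivariate k-nearest neighbor density estimates. *Journal of Multivariate Analysis* 9, 1–15.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Rosenbaum, P. R., and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70, 41–55.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5, 595–620.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Viel, S., Truquet, L., and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

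Xu, T., Zhang, Y., and Yang, S. (2023). Augmented match weighted estimators: new methods for estimating average treatment effects under extreme propensity scores. arXiv:2305.14255.

# Supplementary Materials

## S1. Proof for Lemma 1

By symmetry, suppose that $S_j\le t\le S_i$. If $S_i\ge U(t)$, then $(t,S_i]$ contains $K$ donors. All of them are closer to $S_i$ than $S_j$ is, which contradicts $j\in\mathcal J(i)$. This proves part 1.

For part 2, condition on all the scores, almost surely none of which equals $t$. The labels are then independent, and each unit is a donor with probability at least $c$. Read the labels outward from $t$ in each direction, stopping at the $K$th donor or at the end of the sample. The recipients encountered form $2K$ runs, some possibly empty. Each run has length at least $q$ with probability at most $(1-c)^q$. By Minkowski's inequality,
$$\|N(t)\|_4\le2K\Big\{\sum_{q\ge1}q^4(1-c)^q\Big\}^{1/4}.\qquad\square$$

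## S2. Proof for Lemma 2

Condition on $S_1=s$ and $A_1=a$. Lemma 1(1) gives $M_1\le N(s)$, and $N(s)$ depends only on the other $n-1$ units. Hence $\|W_1\|_4\le1+C$ by Lemma 1(2). This bounds $\delta_n$ and makes $W_1^2$ uniformly integrable. It remains to show that $W_1\to1/\pi_a(s)$ in probability.

A recipient at $x>s$ uses unit 1 exactly when fewer than $K$ donors lie in $(s,2x-s)$, that is, when $x\le\{s+U(s)\}/2$. The left side is symmetric, so
$$M_1=\#\Big\{\text{recipients with scores in }\Big[\frac{s+L(s)}2,\frac{s+U(s)}2\Big]\Big\}.\tag{4}$$

Take $s$ to be a Lebesgue point of both $f_b=\pi_bf$, $b=0,1$, with $f(s)>0$. Almost every value of $S$ is such a point. For $x>0$, put
$$Z_b(x)=K^{-1}\#\{i\ge2:A_i=b,\ s<S_i\le s+xK/n\}.$$
Since $K/n\to0$, we have $\mathbb EZ_b(x)\to xf_b(s)$. The count is binomial, so $\mathbb VZ_b(x)\le\mathbb EZ_b(x)/K\to0$. Thus $Z_b(x)\to xf_b(s)$ in probability.

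Each $Z_b$ is nondecreasing. Therefore, in probability,
$$\xi:=\frac nK\{U(s)-s\}=\inf\{x:Z_a(x)\ge1\}\to\frac1{f_a(s)},\qquad Z_{1-a}(\xi/2)\to\frac{f_{1-a}(s)}{2f_a(s)}.$$
The last quantity is the contribution to $M_1/K$ from the part of (4) to the right of $s$. The part to the left has the same limit. Hence $W_1\to1+f_{1-a}(s)/f_a(s)=1/\pi_a(s)$. $\square$

## S3. Proof for Theorem 1

### S3.1 The linear form

Following Abadie and Imbens (2006), we separate the matching bias from the noise. Put $\varepsilon=R(a)-m_a(S)$. With probability tending to one there are at least $K$ donors, and then
$$\hat\mu_a=\mathbb P_n\phi_a+Q+B,\tag{5}$$
where
$$Q=\mathbb P_n\big[I_a\{W-1/\pi_a(S)\}\varepsilon\big],\qquad B=\frac1{nK}\sum_{i:A_i\ne a}\ \sum_{j\in\mathcal J(i)}\{m_a(S_j)-m_a(S_i)\}.$$

Given all scores and labels, the weights are fixed and the variables $I_{a,i}\varepsilon_i$ are independent with mean zero. By Lemma 2 and dominated convergence,
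$$n\,\mathbb EQ^2=\mathbb E\{I_a\varepsilon^2\delta_n(S)\}\to0.$$

In case (a), $m_a=0$, so $B=0$. In case (b), write each difference in $B$ as an integral of $m_a'$:
$$nB=\int_0^1m_a'(t)\Phi(t)\,dt,\qquad \Phi(t)=\frac1K\sum_{i:A_i\ne a}\ \sum_{j\in\mathcal J(i)}\big(1\{S_j>t\}-1\{S_i>t\}\big).\tag{6}$$
A summand vanishes unless $t$ lies between $S_i$ and $S_j$. Lemma 1 therefore gives $|\Phi(t)|\le N(t)$ and
$$\mathbb E|B|\le C\|m_a'\|_\infty K/n=o(n^{-1/2}).$$
This proves (1).

### S3.2 The double robust property

We have $\mathbb E\phi_a=\mathbb Eg_a(X)+\mathbb Em_a(S)$, so we need $\mathbb Em_a(S)=\mathbb ER(a)$. In case (a) both sides are zero. In case (b), $\mathbb P\{A=1\mid X,Y(0),Y(1)\}=S$. Then $A\perp R(a)\mid S$, and so $m_a(S)=\mathbb E\{R(a)\mid S\}$.

Thus $\phi_1-\phi_0$ has mean $\tau$. It has finite variance by Assumption 2, and the central limit theorem for i.i.d. variables gives the normal limit.

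### S3.3 The variance

In case (a),
$$\phi_1-\phi_0=g_1(X)-g_0(X)+I_1R(1)/\pi_1(S)-I_0R(0)/\pi_0(S).$$
The last two terms have mean zero given $X$, and their product is zero. This gives (2).

If $S=e(X)$, then
$$\phi_1-\phi_0=\Big[u_1-u_0+\frac{A(Y-u_1)}S-\frac{(1-A)(Y-u_0)}{1-S}\Big]+(A-S)\Big(\frac{d_1}S+\frac{d_0}{1-S}\Big).$$
The bracket has variance $\Sigma_{\rm eff}$ and conditional mean $u_1-u_0$ given $(X,A)$. The last term is a function of $(X,A)$ with mean zero given $X$. The two are therefore uncorrelated, which gives (3). If both models are correct, $d_0=d_1=0$. $\square$

## S4. Proof for Theorem 2

By (1),
$$(\mathbb P_nA)(\hat\tau^t-\tau^t)=\mathbb P_n(Y-\phi_0-\tau^tA)+o_p(n^{-1/2}).$$
The summand has mean zero because $\mathbb EY-\mathbb EY(0)=p\tau^t$. It has finite variance because $Y-g_0=R(A)+A(g_1-g_0)$. Apply the central limit theorem and Slutsky's lemma. $\square$

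## S5. Proof for Proposition 1

### S5.1 The counterexample

For $k\ge1$ let $H_k=\tfrac12+4^{-k}[1,\tfrac32]$. Each interval is shorter than its distance from the others.

Choose increasing sample sizes $n(k)$, $k\ge2$, with corresponding numbers of matches $K(k)$, and put $p_k=K(k)/\{8n(k)\}$. The hypotheses allow us to arrange
$$K(k)\ge k8^kn(k)^{1/2},\qquad p_2\le1/200,\qquad p_{k+1}\le p_k/100.$$
Set $p_1=1-\sum_{k\ge2}p_k$.

Let $X=S=e(X)$ put mass $p_k$ on $H_k$, using a rescaled copy of one smooth bump. The density has slope $O(16^kp_k)\to0$ on $H_k$, so it is continuously differentiable. Let $m$ be a nondecreasing, continuously differentiable function equal to $8^{-k}$ on $H_k$. Such a function exists because the slopes needed in the gaps are $O(2^{-k})$. Take $Y(0)=Y(1)=0$, $g_0=0$ and $g_1=-m$. Then $\tau=0$, and (5) with $a=1$ reduces to $\hat\tau=B$.

At $n=n(k)$, the expected number of treated units in $H_j$, $j<k$, is at least $100^{k-j}K/16$. In $\bigcup_{j\ge k}H_j$, the expected number of units is at most $K/7$, and the expected number of controls is at least $K/64$. By Chebyshev's inequality, the following hold together with probability $1-O(1/K)$:

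- every $H_j$ with $j<k$ contains at least $K$ treated units;
- $\bigcup_{j\ge k}H_j$ contains at most $K/2$ units and at least $K/100$ controls.

Controls in $H_j$, $j<k$, are then matched within $H_j$ and contribute nothing to $B$. Every other control has $m\le8^{-k}$, while at least half of its matches have $m\ge8^{1-k}$ and the rest have $m\ge0$. Each such control contributes at least $3\cdot8^{-k}$ to $nB$. Hence $n^{1/2}\hat\tau\ge3k/100$ with probability tending to one. $\square$

### S5.2 A density bounded away from zero

Only the bound on $B$ needs improvement. On the support, $f_1(s)=sf(s)$ and $f_0(s)=(1-s)f(s)$ are Lipschitz and at least some $\lambda>0$. Put $r=2K/(n\lambda)$. In (6), $\Phi$ vanishes outside the support. By Lemma 1, points within $r$ of an endpoint contribute $O(K^2/n)$ to $n\mathbb E|B|$.

Fix any other $t$, and define
$$G_b(x)=\sum_iI_{b,i}\big(1\{S_i\le x\}-1\{S_i\le t\}\big),\qquad D=\max_b\sup_{|x-t|\le r}|G_b(x)-nf_b(t)(x-t)|.$$
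The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that $\mathbb P(\sup|F_\nu-F|>x)\le2e^{-2\nu x^2}$, where $F_\nu$ is the empirical distribution function of $\nu$ i.i.d. draws from $F$. Apply it conditionally on the binomial number $\nu$ of arm $b$ scores in $[t-r,t+r]$. On that interval,
$$|G_b-\mathbb EG_b|\le2\nu\sup|F_\nu-F|+|\nu-\mathbb E\nu|.$$
The right side has $L^2$ norm at most $3(\mathbb E\nu)^{1/2}=O(K^{1/2})$. Also $\mathbb EG_b(x)=nf_b(t)(x-t)+O(nr^2)$. Hence, uniformly in $t$,
$$\|D\|_2=O(K^{1/2}+K^2/n).$$

Suppose that $D\le K$. Then the $K$ nearest donors on each side of $t$ lie within distance $r$. List them as $T_{1-K}<\dots<T_0\le t<T_1<\dots<T_K$, so that $G_a(T_k)=k$.

A recipient's matches are $K$ consecutive donors. For $1\le k\le K$, at least $k$ of them exceed $t$ exactly when the recipient lies to the right of $z_k=(T_{k-K}+T_k)/2$. The definition of $D$ gives $nf_a(t)(z_k-t)=k-K/2+O(D)$. Therefore
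$$\Phi(t)=-\frac1K\sum_{k=1}^KG_{1-a}(z_k)=-\frac{f_{1-a}(t)}{Kf_a(t)}\sum_{k=1}^K\Big(k-\frac K2\Big)+O(D)=O(1+D).$$

On the complementary event, Lemma 1 gives
$$\mathbb E\big[|\Phi(t)|1\{D>K\}\big]\le\mathbb E\{N(t)D\}/K\le C\|D\|_2.$$
Thus $\mathbb E|B|=O(K^{1/2}/n+K^2/n^2)$, which is $o(n^{-1/2})$ for $K=o(n^{3/4})$. $\square$

## S6. Proof for Theorem 3

We use Le Cam's discretization device (van der Vaart 1998, Section 5.7). For each $h$, the ball of radius $hn^{-1/2}$ about $\alpha^*$ contains a bounded number of grid points. It therefore suffices to prove the expansion with $\hat\alpha$ replaced by a deterministic sequence $\alpha_n=\alpha^*+O(n^{-1/2})$.

### S6.1 Changing the score

The constant in Lemma 1 does not depend on the score. Repeat Section S2 conditionally on $X_1$ and $A_1=a$, at the point $e(X_1;\alpha_n)\to S_1$. Joint continuity gives $\mathbb EZ_b(x)\to xf_b(S_1)$ as before. Hence
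$$\mathbb E\big[I_{a,1}\{W_1^{\alpha_n}-1/\pi_a(S_1)\}^2\big]\to0.\tag{7}$$
Joint continuity also gives $1/\pi_a^{\alpha_n}(S^{\alpha_n})\to1/\pi_a(S)$ and $m_a^{\alpha_n}(S^{\alpha_n})\to m_a(S)$, almost surely and boundedly. In particular, $\|\phi_a^{\alpha_n}-\phi_a\|_2\to0$.

Apply (5) at $\alpha_n$. The bound on $B$ is unchanged, and $n\mathbb EQ^2\to0$ by (7), these limits and the boundedness of the residuals. Chebyshev's inequality for $\mathbb P_n(\phi_a^{\alpha_n}-\phi_a)$ now yields
$$\hat\mu_a(\alpha_n,\beta^*)=\mathbb P_n\phi_a+\mathbb E\{m_a^{\alpha_n}(S^{\alpha_n})-R(a)\}+o_p(n^{-1/2}).$$

In case (a), both the expectation and $\Gamma_a$ vanish. In case (b), put $e_1^\alpha=S^\alpha$ and $e_0^\alpha=1-S^\alpha$. These are bounded away from zero for $\alpha$ near $\alpha^*$. By the definition of $m_a^\alpha$,
$$\mathbb E\big[I_a\{R(a)-m_a^\alpha(S^\alpha)\}/e_a^\alpha\big]=0.$$
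Assumption 1 lets us replace $I_a$ here by $\pi_a(S)$. Dominated convergence then gives
$$\mathbb E\{m_a^\alpha(S^\alpha)-R(a)\}=\mathbb E\Big[\{R(a)-m_a^\alpha(S^\alpha)\}\Big\{\frac{\pi_a(S)}{e_a^\alpha}-1\Big\}\Big]=\Gamma_a^\top(\alpha-\alpha^*)+o(|\alpha-\alpha^*|).$$

### S6.2 Changing the outcome model

Replacing $\beta_a^*$ by $\hat\beta_a$ adds
$$\mathbb P_n\big[(1-I_aW^{\alpha_n})\{u_a(X;\hat\beta_a)-g_a(X)\}\big].$$
The factor in braces is $O_p(n^{-1/2})$ uniformly in $X$. By (7), replacing $W^{\alpha_n}$ with $1/\pi_a(S)$ therefore costs $o_p(n^{-1/2})$. Since the gradient is bounded and continuous, the mean value theorem and the law of large numbers reduce the resulting average to $\Lambda_a^\top(\hat\beta_a-\beta_a^*)+o_p(n^{-1/2})$. $\square$
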